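\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\mm}{mm}
\DeclareMathOperator{\supp}{supp}

\title{On flux limiters for the Telegrapher's equations on networks:\\ Lyapunov stability and growth at the maximal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the Lyapunov stability of the minmod scheme for the Telegrapher's equations extends to other total variation diminishing (TVD) limiters once the lines are coupled. With mirrored ghost cells and a common CFL number, all limiters bounded by Fromm's slope are Lyapunov stable, nodes included. The TVD property alone does not suffice. Take two distortionless lines with damping $\delta$, equal travel times and different impedances, and a coupling that is TVD up to the nodes. For every sufficiently small mesh size $h$, the Ultrabee scheme at CFL number $1/2$ has a solution with exponential rate $\gamma-\delta+O(h^2)$, where $\gamma>0$ is explicit and independent of $h$. The exact rate is $-\delta$. In this setting no TVD limiter exceeds $\gamma-\delta$ by more than $O(h)$. For one impedance ratio and a sequence of meshes, certain second-order TVD limiters show the same growth up to times of order $1/h$. With the plain mirrored coupling, superbee is exponentially unstable on any given mesh for suitable CFL numbers near one, large impedance ratios and small damping.
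\end{abstract}

\section{Introduction}

Voltage and current in a power network obey the Telegrapher's equations, a linear system of hyperbolic balance laws. Losses make the energy of every disturbance decay, and a numerical scheme should reproduce this. For Lyapunov stability of first-order schemes see \cite{GS17}, and for mixed finite elements on networks see \cite{EK18}. Fokken and G\"ottlich \cite{FG21} propose a second-order method that combines Strang splitting with a minmod-limited Lax--Wendroff step. They discuss two of its properties inside the lines, the TVD property and Lyapunov stability, and leave stability at the nodes open.

Minmod is the most diffusive of the usual second-order limiters, so one would like to replace it. For scalar advection every TVD limiter gives a maximum principle \cite{Har83,Swe84}. Compressive limiters such as superbee and Ultrabee \cite{Roe85,DL01} distort smooth profiles there, but solutions stay bounded. A network is different, because its nodes conserve energy but may increase amplitudes.

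We show that a limiter which never increases amplitudes and a node which never increases energy can together produce exponential growth. Two distortionless lines with equal travel time $\tau$ and impedances $Z_1\ne Z_2$ suffice. The relevant rate is
\begin{equation}\label{eq:gamma}
\gamma=\frac{\log\kappa}{2\tau},\qquad \kappa=\frac{|Z_1-Z_2|+2\sqrt{Z_1Z_2}}{Z_1+Z_2}\in(1,\sqrt2].
\end{equation}
With a coupling that is TVD up to the nodes, no TVD limiter can add more than $\gamma+O(h)$ to the exact exponential rate. Our main result, Theorem~\ref{thm:main}, is that Ultrabee at CFL number $1/2$ attains this bound on every fine mesh. For lossless lines with $Z_1/Z_2=3+2\sqrt2$, the numerical energy essentially doubles in each round trip. Ultrabee is only of first order, so we also give two more restricted second-order examples, one of them for superbee. The couplings we use are Lyapunov stable for the minmod, van Leer and monotonized central (MC) limiters, so the growth depends on the choice of limiter.

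The closest earlier work is the following. Fogarty and LeVeque \cite{FL99} observed numerically that standard limiters can be unstable for acoustics in periodic media. Konyagin, Popov and Trifonov \cite{KPT05} proved $\ell^2$-stability of minmod-type schemes on the real line. Aguillon and Guih\'eneuf \cite{AG19} proved that Ultrabee at CFL number $1/2$ merges neighboring jumps of equal sign, which is one ingredient of our construction. For quasilinear equations, Coron and Nguyen \cite{CN15} showed that energy-dissipative boundary conditions need not give $C^1$-stability. In our examples the equations are linear and only the scheme is nonlinear. The mechanism resembles Moore's wrapping effect in interval arithmetic \cite{Moo66}. We know of no earlier proof of exponential growth for a characteristic-wise TVD scheme on a passive linear network.

Section~\ref{sec:model} introduces the wave variables. Section~\ref{sec:scheme} defines the scheme and proves the stability result. Section~\ref{sec:growth} contains the upper bound and the construction that attains it, and Section~\ref{sec:second} the second-order examples.

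\section{Wave structure of the Telegrapher's equations}\label{sec:model}

On each line $e$ of a finite network, of length $\ell_e$, we consider
\[
C_e\partial_tv+\partial_xi+G_ev=0,\qquad L_e\partial_ti+\partial_xv+R_ei=0,
\]
with $L_e,C_e>0$ and $R_e,G_e\ge0$. The voltage is continuous at the nodes. Generators prescribe the voltage and loads prescribe the net current. Since we study Lyapunov stability, these data are zero.

The impedance of a line is $Z_e=\sqrt{L_e/C_e}$ and its travel time is $\tau_e=\ell_e\sqrt{L_eC_e}$. In the variables $y=x\sqrt{L_eC_e}$ and $\xi^\pm=\frac12(Z_e^{-1/2}v\pm Z_e^{1/2}i)$ the equations read
\[
\partial_t\xi+\operatorname{diag}(1,-1)\,\partial_y\xi+B_e\xi=0,
\]
where $B_e$ is symmetric with eigenvalues $R_e/L_e$ and $G_e/C_e$. At a node, the departing waves are obtained from the arriving ones by the orthogonal matrix
\begin{equation}\label{eq:U}
U=-I\ \text{ at a generator},\qquad U=2\mathbf n\mathbf n^T-I\ \text{ at a load}.
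\end{equation}
Here $\mathbf n$ is the unit vector proportional to $(Z_e^{-1/2})_e$, taken over the adjacent lines. Hence, as in \cite{FG21}, the energy $\V=\sum_e\int_0^{\tau_e}|\xi|^2\,dy$ satisfies
\begin{equation}\label{eq:exact}
\V(t)\le e^{-2\delta t}\,\V(0),\qquad \delta=\min_e\min(R_e/L_e,\,G_e/C_e).
\end{equation}

\section{Numerical scheme}\label{sec:scheme}

We use cells of width $h$ in the variable $y$ and assume that every $\tau_e$ is a multiple of $h$. The time step is $\Delta t=\nu h$, with a common CFL number $\nu\in(0,1)$, and $t_n=n\Delta t$. The vector $u$ collects all cell values of $\xi^+$ and $\xi^-$, and the cells of each wave are numbered in its direction of travel. The numerical Lyapunov function is $\V^n=h\|u^n\|^2$, with the Euclidean norm.

Let $T$ move every value one cell downstream. At a node, $T$ applies $U$ to the values in the last cells of the arriving waves and puts the result in the first cells of the departing waves. Thus $T$ is orthogonal. Using $T$ and $T^{-1}$ to find neighbors amounts to filling the ghost cells by mirroring. We write
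\[
a=(I-T)u,\qquad b=(T^{-1}-I)u,\qquad \hat s_j=\phi(a_j/b_j)\,b_j,
\]
with $\hat s_j=0$ if $a_jb_j\le0$. The flux-limited Lax--Wendroff step with slopes $s$ is
\begin{equation}\label{eq:step}
u'=u-(I-T)\left(\nu u+\tfrac12\nu(1-\nu)s\right).
\end{equation}
Away from the nodes $s=\hat s$. As in \cite{FG21}, a full time step consists of \eqref{eq:step} between two exact half-steps for $\partial_t\xi=-B_e\xi$.

A limiter $\phi$ is called TVD if
\[
0\le\phi(r)\le\phi_{\rm U}(r):=\min\left(\frac{2r}{\nu},\frac2{1-\nu}\right)\qquad(r>0).
\]
The upper bound $\phi_{\rm U}$ is the Ultrabee, or limited downwind, limiter. A Lipschitz limiter with $\phi(1)=1$ is called second order. Second-order TVD examples are minmod $\min(r,1)$, van Leer $2r/(1+r)$, MC $\min(2r,\frac{1+r}2,2)$ and superbee $\max(\min(2r,1),\min(r,2))$.

\subsection{Coupling conditions}

Let $[0,x]$ denote the interval between $0$ and $x$, whatever the sign of $x$. Harten's TVD criterion, $u_j-u_j'\in[0,a_j]$, follows from
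\begin{equation}\label{eq:harten}
s_j\in[0,2a_j/\nu],\qquad (Ts)_j\in[0,2a_j/(1-\nu)].
\end{equation}
For a TVD limiter and $s=\hat s$, only the second condition can fail, and only in the first cells behind a node of degree at least two. We therefore consider two couplings.
\begin{itemize}
\item The \emph{plain coupling} takes $s=\hat s$ everywhere.
\item The \emph{TVD coupling} multiplies, at each node, the slopes $\hat s$ in the last cells by the largest common factor $\vartheta\in[0,1]$ for which the second condition in \eqref{eq:harten} holds in the first cells.
\end{itemize}
With the TVD coupling, a TVD limiter satisfies \eqref{eq:harten} in every cell. Both couplings differ from the extrapolation used in \cite{FG21}, which we do not analyze.

\subsection{Lyapunov stability on networks}

\begin{prop}\label{prop:stable}
Let $0\le\phi(r)\le(1+r)/2$ for $r>0$, so that the slope is bounded by Fromm's. For both couplings, every $\nu\in(0,1)$ and every network discretized as above, $\V^{n+1}\le e^{-2\delta\Delta t}\V^n$.
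\end{prop}

This covers minmod, van Leer and MC, with the rate of \eqref{eq:exact}.

\begin{proof}
Each half-step has norm at most $e^{-\delta\Delta t/2}$, so it suffices to show $\|u'\|\le\|u\|$. Put
\[
m=\tfrac12(a+b),\qquad q=\tfrac12(b-a),\qquad z=m-s.
\]
Since $a=Tb$, we have $\langle m,q\rangle=0$ and $(I-T)m=(I+T)q$. Expanding \eqref{eq:step} gives $\|u'\|^2=\|u\|^2-\nu(1-\nu)Q$, where
\begin{align}
Q&=\|a\|^2-\langle(1-\nu)b+\nu a,s\rangle-\tfrac14\nu(1-\nu)\|(I-T)s\|^2\notag\\
&=\|q\|^2+\langle m,z\rangle+(1-2\nu)\langle q,z\rangle-\tfrac14\nu(1-\nu)\|(I+T)q-(I-T)z\|^2.\label{eq:Q}
\end{align}
This identity holds for arbitrary slopes. By assumption $s_j\in[0,m_j]$, so $\langle m,z\rangle\ge\|z\|^2$. Each of the last two terms in \eqref{eq:Q} is at least $-\frac12(\|q\|^2+\|z\|^2)$. Hence $Q\ge0$.
\end{proof}

\section{From two coupled lines to exponential growth}\label{sec:growth}

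From now on the network consists of two lines in series. Line 1 joins a generator to a middle node, and line 2 joins the middle node to a load. No current is drawn at the middle node. We assume
\[
Z_1\ne Z_2,\qquad \tau_1=\tau_2=\tau,\qquad R_e/L_e=G_e/C_e=\delta\ge0\quad(e=1,2),
\]
and put $h=\tau/N$ and $M=2N$. Equality holds in \eqref{eq:exact}. The half-steps are scalar factors and \eqref{eq:step} is positively homogeneous. So damping only multiplies numerical solutions by $e^{-\delta t_n}$, and we take $\delta=0$ in all proofs.

On each line we number the cells $1,\dots,M$ from the middle node to the far end and back. On line 1 we change the sign of the returning wave. The far ends then become ordinary cell interfaces. We combine the two lines into $u_j=u_j^{(2)}+\ii u_j^{(1)}\in\mathbb C$. By \eqref{eq:U}, $(Tu)_j=u_{j-1}$ with
\[
u_0=\Omega u_M,\qquad \Omega=e^{\ii\alpha},\qquad \cos\alpha=\frac{Z_1-Z_2}{Z_1+Z_2},\qquad 0<\alpha<\pi.
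\]
Thus $\kappa=|\cos\alpha|+\sin\alpha$. Sequences are extended to $j\in\mathbb Z$ by $u_{j-M}=\Omega u_j$. The limiter and the conditions \eqref{eq:harten} apply to real and imaginary parts separately. Since $T^M=\Omega\ne1$, the operator $I-T$ is invertible.

We first bound the possible growth.

\begin{prop}\label{prop:upper}
For every $\nu\in(0,1)$ and every TVD limiter, all nonzero solutions of the scheme with TVD coupling satisfy
\[
\limsup_{n\to\infty}\frac{\log\V^n}{2t_n}\le\frac{\kappa^{1/(2N-1)}-1}{h}-\delta=\gamma-\delta+O(N^{-1}).
\]
\end{prop}

\begin{proof}
Let $|\cdot|_1=|\Re\,\cdot|+|\Im\,\cdot|$, so that $|\Omega x|_1\le\kappa|x|_1$. Let $\omega=\kappa^{1/(M-1)}$ and consider the norm $W=\sum_{j=1}^M\omega^{j-1}|a_j|_1$ of $u$. With $f=u-u'$ we have $a'=a-f+Tf$. By \eqref{eq:harten},
\[
|a_j-f_j|_1=|a_j|_1-|f_j|_1,\qquad |f_j|_1=\nu|a_j|_1+\tfrac12\nu(1-\nu)(|s_j|_1-|s_{j-1}|_1).
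\]
The first identity gives $W'\le W+(\omega-1)\sum_{j=1}^{M-1}\omega^{j-1}|f_j|_1$. By the second identity and summation by parts, the last sum is at most
\[
\nu\sum_{j=1}^{M-1}\omega^{j-1}|a_j|_1+\tfrac12\nu(1-\nu)\omega^{M-2}|s_{M-1}|_1\le\nu W.
\]
Hence $W'\le e^{(\omega-1)\Delta t/h}W$.
\end{proof}

The bound is asymptotically attained for every impedance mismatch.

\begin{thm}\label{thm:main}
Consider the Ultrabee limiter with $\nu=1/2$ and the TVD coupling. There are $N_0$ and $c>0$, depending only on $Z_1/Z_2$, such that for every $N\ge N_0$ some nonzero solution satisfies
\begin{equation}\label{eq:growth}
c\,e^{2(\gamma_N-\delta)t_n}\le\frac{\V^n}{\V^0}\le c^{-1}e^{2(\gamma_N-\delta)t_n},\qquad \gamma_N=\gamma+O(N^{-2}),
\end{equation}
for all $n\ge0$. In particular, if $\delta<\gamma$, the scheme is exponentially unstable on all sufficiently fine meshes.
\end{thm}

The idea is that the lines carry square waves a quarter period apart, so that $u_j$ runs through the corners of a square. The node rotates this square. Each component is then a staircase with pairs of jumps of equal sign, and the limiter merges each pair. This replaces the rotated square by its bounding square, whose side is $\kappa$ times longer. For the proof we need three lemmas.

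\subsection{Merging of jumps}

Let $\nu=1/2$ and write $s=4\mu$ and $\hat s=4\hat\mu$. For Ultrabee $\hat\mu_j=\mm(b_{j-1},b_j)$, where $\mm$ is the minmod function. The step \eqref{eq:step} is equivalent to the linear relation
\begin{equation}\label{eq:lin}
b_j'=\tfrac12(b_{j-1}-\mu_{j-1})+\tfrac12(b_j-\mu_{j+1})+\mu_j.
\end{equation}

For a finitely supported probability vector $p$ on $\mathbb Z$, a \emph{scalar step} is \eqref{eq:lin} with $b=p$ and $\mu_j=\min(p_{j-1},p_j)$. It gives a probability vector with $p'_j\ge\mu_j$ and moves the barycenter by $1/2$. Up to a shift it commutes with reflection. We use the notation
\[
H_j(x)=\max(0,1-|j-x|),\qquad H^*_j(x)=\min(H_{j-1}(x),H_j(x)).
\]
The probability vectors on two adjacent sites are exactly the $H(x)$, and a scalar step maps $H(x)$ to $H(x+\frac12)$.

Part (b) of the next lemma is a quantitative special case of \cite[Theorem 11]{AG19}. We include a proof.

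\begin{lemma}\label{lem:merge}
\begin{enumerate}
\item[(a)] If $\supp p\subset[l,r]$, then after two scalar steps $\supp p''\subset[l+1,r+1]$.
\item[(b)] If $p=(p_1,p_2,p_3,p_4)$ and $\eta=\min(p_2,p_3)>0$, then $p$ is supported on two adjacent sites after $2\lceil4/(3\eta)\rceil+6$ scalar steps.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $p_l'\le p_l/2\le p'_{l+1}$, so $p_l''=0$. The right end is symmetric.

(b) One step gives
\[
p_1'=\tfrac12(p_1-\mu_2),\qquad p_2'=\tfrac12(p_1+p_2-\eta)+\mu_2,\qquad p_3'\ge\tfrac12(p_2-\mu_2)+\eta.
\]
By (a), $p''$ lives on the sites $2,\dots,5$. Its first two entries satisfy
\[
p_2''=\tfrac32p_1'+\tfrac12(p_2'-p_3')^+,\qquad p_3''\ge\min(p_2',p_3').
\]
We claim that either $p_2''=0$, or $p_2''\le p_1-\frac34\eta$ and $p_3''\ge\eta$. If $p_2'\ge p_3'$, this follows by substitution. Otherwise $p_2''=\frac34(p_1-p_2)^+$, and if this is positive then $p_2'\ge\mu_2=p_2\ge\eta$. This proves the claim. The same holds at the right end. So an outer entry vanishes after at most $\lceil4/(3\eta)\rceil$ double steps.

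It remains to treat $p=(p_1,p_2,p_3)$. Up to reflection there are three cases.
\begin{itemize}
\item If $p_2\ge\max(p_1,p_3)$, one step leaves two sites.
\item If $p_1>p_2\ge p_3$, one step gives $\frac12(p_1-p_2,\ p_1+3p_2-p_3,\ 3p_3)$, which is in the first case.
\item If $p_2<p_1\le p_3$, two steps give $\frac14(3p_1-3p_2,\ 2p_1+10p_2,\ 4p_3-3p_2-p_1)$.
\end{itemize}
After the third case, the last entry is at least the first, and the middle entry is at least $2/3$ of the first. If the third case applies again, the new middle entry exceeds the new first one. So it occurs at most twice, and six steps suffice.
\end{proof}

Next we describe two jumps that begin to interact only behind the node. Fix $0<w<1$ and $2\le\sigma<3$. Without interaction, jumps of sizes $1-w$ and $w$ at $x$ and $x+\sigma$ are represented by
\[
\bar p(x)=(1-w)H(x)+wH(x+\sigma),\qquad \bar\mu(x)=(1-w)H^*(x)+wH^*(x+\sigma).
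\]
Relation \eqref{eq:lin} maps $(\bar p(x),\bar\mu(x))$ to $\bar p(x+\frac12)$. We define the \emph{pair} $p(x)$, $x\in\mathbb R$, and its slopes by
\begin{align*}
p(x)&=\bar p(x)\ \text{ for }x\le-\tfrac12,&\mu(x)&=\bar\mu(x)\ \text{ for }x\le-1,
\end{align*}
and, for $x>-1$, by letting $\mu_j(x)=\min(p_{j-1}(x),p_j(x))$ and obtaining $p(x+\frac12)$ from $p(x)$ by a scalar step. Then \eqref{eq:lin} maps $(p(x),\mu(x))$ to $p(x+\frac12)$ for every $x$.

\begin{lemma}\label{lem:pair}
The pair has the following properties.
\begin{enumerate}
\item[(a)] $\supp p(x)\subset(x-1,x+\sigma+1)$.
\item[(b)] $\mu_j(x)=\min(p_{j-1}(x),p_j(x))$ for $j\ge1$.
\item[(c)] For $-1<x\le0$ write $p_0(x)=(1-w)y$. Then $y=H_0(x)$ if $x\le-\frac12$, and $H_{-1}(x)\le y\le H_0(x)$ otherwise.
\item[(d)] $p_j(x)=\bar p_j(x)$ for $j\le-1$, and $\mu_j(x)=\bar\mu_j(x)$ for $j\le0$.
\item[(e)] If $\sigma\le9/4$, then $p(x)=H(x+w\sigma)$ for $x\ge x_*$, where $x_*$ depends only on a positive lower bound for $\min(w,1-w)$.
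\end{enumerate}
\end{lemma}

\begin{proof}
The supports of $H(x)$ and $H(x+\sigma)$ are disjoint. Hence $\min(\bar p_{j-1},\bar p_j)=\bar\mu_j$ unless $j-1$ lies in the first support and $j$ in the second. This exception requires $x+\sigma-1<j<x+2$. For $x\le-1$ it forces $j\le0$, which proves (b).

Now let $x=\theta-1$ with $0<\theta\le\frac12$. Then $\mu(x)$ differs from $\bar\mu(x)$ at most at $j=1$, where $\bar\mu_1=0$ and $0\le\mu_1\le(1-w)\theta$. So $p(x+\frac12)$ differs from $\bar p(x+\frac12)$ at most at the sites $0,1,2$. This proves (a) for all arguments up to $0$, and Lemma~\ref{lem:merge}(a) gives the rest. Moreover,
\[
p_0(x+\tfrac12)=(1-w)(\tfrac12+\theta)-\tfrac12\mu_1\ge(1-w)(\tfrac12-\theta)=p_{-1}(x+\tfrac12).
\]
This proves (c), and (d) for arguments up to $0$. For positive arguments both sides in (d) vanish by (a).

For (e), the entries of $p(\theta-1)$ at the sites $-1,\dots,2$ are
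\[
(1-w)(1-\theta),\quad(1-w)\theta,\quad w(3-\sigma-\theta),\quad w(\sigma-2+\theta).
\]
If $\theta\ge1/8$, both middle entries are at least $\min(w,1-w)/8$. If $\theta<1/8$, then $p_1-p_2\ge w/4$. The next step then has the same four sites, with $p_0'\ge p_{-1}/2\ge(1-w)/8$ and $p_1'\ge(p_1-p_2)/2\ge w/8$. In both cases Lemma~\ref{lem:merge}(b) applies. The barycenter of $p(x)$ is $x+w\sigma$, which gives (e).
\end{proof}

\subsection{A self-similar solution}

Write $\Omega=\ii^\epsilon e^{\ii\beta}$ with $\epsilon\in\{0,1\}$ and $0<\beta<\pi/2$, so that $\kappa=\cos\beta+\sin\beta$. For a positive integer $K\equiv\epsilon\pmod 4$, let $\rho>1$ be the solution of $\rho^K=\cos\beta+\rho^{-1}\sin\beta$. It exists because $\kappa>1$, and $\rho^K<\kappa$. We set
\begin{equation}\label{eq:par}
w=\frac{\sin\beta}{\rho\cos\beta+\sin\beta},\qquad \zeta=\ii\rho,\qquad \sigma=\frac{M}{K+w},\qquad x_k^n=\frac14+\frac n2-k\sigma.
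\end{equation}
Then $\rho^K(1-w)=\cos\beta$ and $\rho^{K+1}w=\sin\beta$. Consequently
\begin{equation}\label{eq:key}
\Omega=\zeta^K(1-w+w\zeta),\qquad x_k^n+w\sigma=x_{k+K}^n+M.
\end{equation}

\begin{lemma}\label{lem:build}
Let $N\ge5$, $2\le\sigma<3$ and $n_1\le\infty$. Suppose that $p(x_k^n)=H(x_k^n+w\sigma)$ whenever $M-6<x_k^n<M+1$ and $0\le n\le n_1$. Then
\[
b_j^n=\sum_{k\in\mathbb Z}\zeta^{k+K}p_j(x_k^n),\qquad 0\le j\le M-1,
\]
are the differences of a solution of the Ultrabee scheme with $\nu=1/2$, $\delta=0$ and TVD coupling for $0\le n\le n_1$. On this range it satisfies \eqref{eq:growth}.
\end{lemma}

\begin{proof}
We omit the index $n$. For all $j\in\mathbb Z$ define the locally finite sums
\[
D_j=\sum_k\zeta^{k+K}p_j(x_k),\qquad E_j=\sum_k\zeta^{k+K}\mu_j(x_k).
\]
By linearity, $(D,E)$ satisfies \eqref{eq:lin} on $\mathbb Z$.

\emph{Step 1: the loop closes.} By Lemma~\ref{lem:pair}(d), $x_k+\sigma=x_{k-1}$ and \eqref{eq:key},
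\[
D_{-1}=\Omega\sum_k\zeta^kH_{-1}(x_k),\qquad E_j=\Omega\sum_k\zeta^kH_j^*(x_k)\quad(j=-1,0).
\]
At the sites $M-2,M-1,M$ we may replace every $p(x_k)$ by $H(x_k+w\sigma)$. Indeed, the two agree by hypothesis if $M-6<x_k<M+1$, and otherwise both vanish at these sites. Using \eqref{eq:key} again,
\begin{equation}\label{eq:end}
D_{M-1}=\sum_k\zeta^kH_{-1}(x_k),\qquad E_{M+j}=\sum_k\zeta^kH_j^*(x_k)\quad(j=-1,0).
\end{equation}
Put $b_j=D_j$ for $0\le j\le M-1$ and $\mu_j=E_j$ for $1\le j\le M$, and extend both with the factor $\Omega$. We have just shown that $b_{-1}=D_{-1}$, $\mu_{-1}=E_{-1}$ and $\mu_0=E_0$. So $(b,\mu)$ satisfies \eqref{eq:lin}, and $u=(T^{-1}-I)^{-1}b$ satisfies \eqref{eq:step} with $s=4\mu$. It remains to check that these are the slopes chosen by the scheme.

\emph{Step 2: the cells $1\le j\le M-1$.} Each of $\Re D$ and $\Im D$ consists of the pairs with $k$ of one parity, with alternating signs. By Lemma~\ref{lem:pair}(a) and $\sigma\ge2$, the support of $p(x_k)$ lies strictly to the left of that of $p(x_{k-2})$. So in each component, two adjacent nonzero entries either belong to the same pair or have opposite signs. Lemma~\ref{lem:pair}(b) now gives $\mm(D_{j-1},D_j)=E_j$.

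\emph{Step 3: the cell $M$.} Here $\hat\mu_M=\mm(D_{M-1},\Omega^{-1}D_0)$, and the TVD coupling requires $\vartheta\,\Omega\hat\mu_M\in[0,D_0]$ in both components. At most one $k$ has $-2<x_k<0$. If there is none, then $\hat\mu_M=0=E_M$ by \eqref{eq:end}. Otherwise $E_M=\zeta^kH_0^*(x_k)$. Since $\zeta^k$ lies on a coordinate axis,
\[
\hat\mu_M=\zeta^k\chi,\qquad \chi=\mm\left(H_{-1}(x_k),\Re(\zeta^{-k}\Omega^{-1}D_0)\right)\ge0.
\]
After division by $\zeta^{k+K}$ the requirement becomes
\begin{equation}\label{eq:guard}
\vartheta\chi\,(1-w+w\zeta)\in[0,\zeta^{-k-K}D_0]\quad\text{in both components}.
\end{equation}

If $x_k\le-1$, only the pairs $k$ and $k-1$ can reach the site $0$. Then $\Im(\zeta^{-k-K}D_0)=-\rho^{-1}p_0(x_{k-1})\le0$. So \eqref{eq:guard} forces $\vartheta\chi=0=H_0^*(x_k)$.

If $x_k>-1$, only the pairs $k$ and $k+1$ can reach the site $0$, and $p(x_{k+1})=\bar p(x_{k+1})$. With $y$ from Lemma~\ref{lem:pair}(c),
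\[
\zeta^{-k-K}D_0=(1-w)y+w\zeta H_0(x_k),\qquad \Re(\zeta^{-k}\Omega^{-1}D_0)=y\cos^2\beta+H_0(x_k)\sin^2\beta.
\]
Both alternatives of Lemma~\ref{lem:pair}(c) give $\chi=H_0^*(x_k)\le y\le H_0(x_k)$. So \eqref{eq:guard} holds with $\vartheta=1$.

In every case $\vartheta\hat\mu_M=E_M$, as required.

\emph{Step 4: the energy.} The pairs that meet the sites $0,\dots,M-1$ have $-4<x_k<M$. Since $\rho^K<\sqrt2$, their coefficients have modulus comparable to $A_n=\rho^{n/(2\sigma)}$. At least a fixed multiple of $N$ pairs lie entirely within these sites. Each occupies at most five sites, and by Step 2 they do not cancel. Hence $4\|u\|^2\ge\|b\|^2\ge cNA_n^2$.

Conversely, each partial sum $\sum_{j=0}^lb_j$ is a geometric sum with ratio $\zeta$ plus a bounded number of incomplete pairs. As $|\zeta-1|\ge1$, it is $O(A_n)$. Since $(1-\Omega)u_M=\sum_{j=0}^{M-1}b_j$, all $u_j$ are $O(A_n)$, with a constant that depends only on $|1-\Omega|$.

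Finally, $A_n=e^{\gamma_Nt_n}$ with $2\tau\gamma_N=(K+w)\log\rho$. From $\kappa=\rho^K(1-w+w\rho)$ and $\rho=1+O(N^{-1})$ we obtain $2\tau\gamma_N=\log\kappa+O(N^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $K\in\{N-4,\dots,N-1\}$ with $K\equiv\epsilon\pmod4$. Then $2<\sigma<9/4$ for $N\ge36$, and $w\to\kappa^{-1}\sin\beta\in(0,1)$ as $N\to\infty$. So $x_*$ in Lemma~\ref{lem:pair}(e) stays bounded, and $M-6\ge x_*$ for large $N$. Lemma~\ref{lem:build} applies with $n_1=\infty$.
\end{proof}

\section{Second-order examples}\label{sec:second}

\subsection{Limiters that agree with minmod on smooth monotone data}

Second-order accuracy only constrains $\phi$ near $r=1$. We can arrange that the solution of Lemma~\ref{lem:build} never depends on these values.

\begin{thm}\label{thm:second}
Let $\nu=1/2$, use the TVD coupling, and let $\phi$ be any TVD limiter with $\phi=\phi_{\rm U}$ outside $(4/5,5/4)$. There is $c>0$ such that the following holds for all sufficiently large $N\equiv1\pmod5$.
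\begin{enumerate}
\item[(a)] For $Z_1/Z_2=(9+\sqrt{17})/8$, some nonzero solution satisfies \eqref{eq:growth} for $0\le t_n\le cN\tau$.
\item[(b)] For some ratio $Z_1/Z_2=(9+\sqrt{17})/8+O(N^{-1})$, some nonzero solution satisfies \eqref{eq:growth} for all $n\ge0$.
\end{enumerate}
\end{thm}

For instance, $\phi$ may be Lipschitz and equal to minmod on $[0.9,1.1]$. Part (a) shows that on one fixed network such a second-order TVD scheme admits no mesh-independent energy bound with a rate below $\gamma-\delta$.

\begin{proof}
Table~\ref{tab:pair} lists the pair for $w=4/5$ and $\sigma=5/2$ along $x\in\frac14+\frac12\mathbb Z$. Each row follows from the previous one by a scalar step.

\begin{table}[ht]
\centering
\caption{The pair $p(x)$ for $w=4/5$ and $\sigma=5/2$.}\label{tab:pair}
\begin{tabular}{rrlr}
\toprule
$x$&first site&numerators&denominator\\
\midrule
$-3/4$&$-1$&$3,\ 1,\ 4,\ 12$&$20$\\
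$-1/4$&$-1$&$2,\ 5,\ 2,\ 23,\ 8$&$40$\\
$1/4$&$0$&$9,\ 7,\ 19,\ 45$&$80$\\
$3/4$&$0$&$2,\ 23,\ 14,\ 95,\ 26$&$160$\\
$5/4$&$1$&$15,\ 49,\ 97,\ 159$&$320$\\
$7/4$&$2$&$45,\ 132,\ 401,\ 62$&$640$\\
$9/4$&$3$&$135,\ 690,\ 455$&$1280$\\
$11/4$&$4$&$640,\ 1920$&$2560$\\
\bottomrule
\end{tabular}
\end{table}

The jumps have merged in the last row. In every row, adjacent entries differ by a factor of at least $9/7>5/4$. Before and after these rows, the nonzero entries that determine a slope $\mu_j$ with $j\ge1$ differ by the factor $3$. In Step 3 of Lemma~\ref{lem:build}, the case $x_k\le-1$ uses only $\chi\ge0$. In the case $x_k>-1$ the limiter is evaluated at $r=3$ if $x_k=-3/4$, and at some $r\le2/5$ if $x_k=-1/4$, where $y=5/8$.

An end entry of a scalar step vanishes or not according to the order of two adjacent entries, and all these inequalities are strict. So there is an absolute $\varepsilon_0>0$ with the following property. If $w$, $\sigma$ and $x$ are perturbed by at most $\varepsilon_0$, the supports are unchanged, the pair merges in seven steps, and all the ratios above stay outside $[4/5,5/4]$. As long as all relevant $x_k^n$ are this close to $\frac14+\frac12\mathbb Z$, Lemma~\ref{lem:build} applies, and its solution also solves the scheme with limiter $\phi$.

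Write $N=5l+1$ and take $K=4l$. In case (a) we have $\epsilon=0$ and $\tan\beta=4$. By \eqref{eq:par},
\[
w=\frac45+O(N^{-1}),\qquad \sigma=\frac52\cdot\frac{4l+4/5}{4l+w}=\frac52+O(N^{-2}).
\]
Only pairs with $|k|=O(n+N)$ are relevant at time $n$. Their positions are within $O((n+N)/N^2)$ of $\frac14+\frac12\mathbb Z$. Thus $n_1$ can be a small fixed multiple of $N^2$, which proves (a).

For (b), choose $\rho>1$ with $\rho^{2K}(1+16\rho^2)=25$, and take $\alpha=\beta$ with $\cos\beta=\rho^K/5$ and $\sin\beta=4\rho^{K+1}/5$. Then $\tan\beta=4+O(N^{-1})$, while $w=4/5$ and $\sigma=5/2$ exactly. So $n_1=\infty$ is admissible.
\end{proof}

\subsection{The superbee limiter}

Our last example shows that Proposition~\ref{prop:stable} does not extend to Sweby's second-order region \cite{Swe84}. Here the growth rate depends on the mesh.

\begin{thm}\label{thm:superbee}
Consider the superbee limiter with the plain coupling. For every $N\ge1$ there is $\nu_0<1$ such that, for each $\nu\in(\nu_0,1)$ and all sufficiently large $Z_1/Z_2$, the scheme has an exponentially growing solution whenever $\delta\ge0$ is sufficiently small.
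\end{thm}

\begin{proof}
A large ratio $Z_1/Z_2$ means that $\alpha$ is small. Let $\varepsilon=1-\nu\le1/2$. All constants depend only on $N$, and $m,q,z$ are as in Proposition~\ref{prop:stable}. The superbee slope is a Lipschitz function of $(a_j,b_j)$. In each real component $|z_j|\le|q_j|$. If $a_j/b_j\in[\frac12,2]$, the slope is whichever of $a_j,b_j$ has the larger modulus.

\emph{Step 1: evolution of the differences.} From \eqref{eq:step},
\[
b'=T(b+\varepsilon g),\qquad g=(T^{-1}-I)\left(b-\tfrac\nu2(T^{-1}-I)s\right).
\]
Both $(T^{-1}-I)s$ and $g$ are $O(\|q\|)$. Using $(I-T)b=2q$ and $\langle q,b\rangle=\|q\|^2$, we get
\begin{equation}\label{eq:H1}
\|b'\|^2-\|b\|^2=2\varepsilon\mathcal D+O(\varepsilon^2\|q\|^2),\qquad \mathcal D=\langle q,(T^{-1}-I)s\rangle-2\|q\|^2.
\end{equation}
The vector $(e^{-\ii\alpha j/M})_j$ is an eigenvector of $T$ with eigenvalue $e^{\ii\alpha/M}$. The other eigenvalues stay away from $1$. Decompose $b_j=Ae^{-\ii\alpha j/M}+v_j$ orthogonally, and put $Y=\|v\|^2/(\alpha|A|)^2$. Then $\|v\|=O(\|q\|)$ and $\|q\|=O(\|v\|+\alpha|A|)$. While $\|v\|\le|A|$, projection onto the eigenvector gives
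\[
A'=\left(\nu e^{\ii\alpha/M}+\varepsilon+O(\varepsilon\alpha^2)\right)A.
\]
Hence $|A'|^2=(1+O(\varepsilon\alpha^2))|A|^2$, and $\arg A$ increases by $\nu\alpha/M+O(\alpha^2)$ per step. Together with \eqref{eq:H1} and $\mathcal D=O(\|q\|^2)$, this yields
\begin{equation}\label{eq:any}
1+Y'\le(1+c_1\varepsilon)(1+Y).
\end{equation}

\emph{Step 2: regular steps.} Call a step regular if $\min(|\Re A|,|\Im A|)\ge3(\|v\|+\alpha|A|)$. Then, in each component, the ratio of any two of $b_1,\dots,b_M$ lies in $[\frac12,2]$. Form $q^0$ and $\mathcal D^0$ from $b_1,\dots,b_M$ as above, but with the periodic shift in place of $T$. By Lipschitz continuity,
\[
q=q^0+O(\alpha|A|),\qquad \mathcal D=\mathcal D^0+O(\alpha|A|\,\|q^0\|+\alpha^2|A|^2).
\]
Consider one real component of the periodic problem. After a change of sign it is positive. Write $q_j^\pm$ for the positive and negative parts of $q_j^0$. The slope in cell $j$ is $\max(b_{j-1},b_j)$, so consecutive slopes differ by $2(q_{j+1}^+-q_j^-)$. This component therefore contributes
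\[
-\sum_j(q_{j+1}^+-q_j^+)^2-2\sum_jq_j^-q_{j+1}^+
\]
to $\mathcal D^0$. Since $\sum_jq_j^0=0$, some $q_j^+$ vanishes and $\sum_jq_j^-=\sum_jq_j^+$. Hence $\mathcal D^0\le-c\|q^0\|^2$, and so $\mathcal D\le-c'\|v\|^2+O(\alpha^2|A|^2)$. For small $\varepsilon$, regular steps thus satisfy
\begin{equation}\label{eq:reg}
Y'-Y_0\le(1-c_2\varepsilon)(Y-Y_0)
\end{equation}
with constants $Y_0,c_2>0$.

\emph{Step 3: $Y$ stays bounded.} Start with $u_j=e^{-\ii\alpha j/M}$, so that $Y=0$. Let $Y_*=2(Y_0+2)$ and $\alpha^2Y_*\le1$. While $Y\le Y_*$, a step is regular unless $\arg A$ is within a constant times $\alpha$ of $\frac\pi2\mathbb Z$. These exceptional steps come in blocks of at most $n_*$ steps, where $n_*$ depends only on $N$. The blocks are separated by at least $c/\alpha$ regular steps.

First choose $\varepsilon$ so small that $(1+c_1\varepsilon)^{n_*}\le2$. Then choose $\alpha$ so small that, by \eqref{eq:reg}, $c/\alpha$ regular steps take any $Y\le Y_*$ below $Y_0+1$. By \eqref{eq:any} and induction over the blocks, $Y\le Y_*$ for all time. In particular $\|q\|=O(\alpha|A|)$, $b_M=A+O(\alpha|A|)$, and $\|u\|$ is comparable to $|A|/\alpha$.

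\emph{Step 4: the energy grows.} By \eqref{eq:Q}, $Q=\langle m,z\rangle+O(\|q\|^2)$. In each real component,
\[
m_jz_j\le-|m_jq_j|+6q_j^2.
\]
Indeed, $m_jz_j=-|m_jq_j|$ if $a_j/b_j\in[\frac12,2]$, and $|m_j|\le3|q_j|$ otherwise. Also $4m_jq_j=b_j^2-b_{j-1}^2$. Telescoping the real parts gives
\begin{align*}
-Q&\ge\tfrac14\left|(\Re b_M)^2-(\Re(\Omega b_M))^2\right|-O(\|q\|^2)\\
&\ge\tfrac14\alpha|A|^2\,|\sin(2\arg A)|-O(\alpha^2|A|^2).
\end{align*}
Therefore
\[
\|u'\|^2\ge\left(1+c\varepsilon\alpha^3|\sin(2\arg A)|-O(\varepsilon\alpha^4)\right)\|u\|^2.
\]
As $\arg A$ advances at nearly constant speed, $|\sin(2\arg A)|\ge1/2$ on a fixed positive fraction of the steps. For small $\alpha$ we conclude that $\liminf_n n^{-1}\log\|u^n\|>0$. Sufficiently small damping preserves this growth.
\end{proof}

\section{Summary and future work}

With mirrored ghost cells and a common CFL number, limiters bounded by Fromm's slope inherit the energy decay of the Telegrapher's equations, nodes included. The TVD property gives no such guarantee. On the two-line network with TVD coupling, the largest rate that a TVD limiter can add tends to $\gamma$ from \eqref{eq:gamma} as $h\to0$, and Ultrabee at CFL number $1/2$ attains it.

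The solutions of Theorems~\ref{thm:main} and~\ref{thm:second} oscillate on the grid scale, so they do not contradict convergence for fixed data on a fixed time interval. All our examples use distortionless lines with equal travel times. We have not proved that superbee grows at a mesh-independent rate on a fixed network with a fixed CFL number. This would require control of its fronts over long times and remains open.

\end{document}
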